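# On the Memory Cost of Optimal Slicing for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal slicing replaces the uniform projections of sliced mutual information (SMI) with a policy learned from data. We ask how much a one-pass learner can gain from this. Consider pairs in $\mathbb R^d\times\mathbb R^d$ with rotation-invariant marginals and pointwise mutual information at most a small power of $d$, observed after unknown rotations. For every such pair, we prove that dependence can be detected from polynomially many samples with $d^{2-\varepsilon}$ bits of memory if and only if its uniform SMI, with the two norms appended to each slice, is at least inverse polynomial. The lower bound is unconditional and allows unlimited computation. The memory exponent 2 is sharp. For an explicit pair, an informative policy can be learned from $O(d\log d)$ samples with $O(d^2\log^2 d)$ bits, but requires $\exp(\Omega(d^{1-\varepsilon}))$ samples with $d^{2-\varepsilon}$ bits.

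## 1 Introduction

SMI averages the mutual information of one-dimensional projections over uniformly random directions (Goldfeld and Greenewald, 2021). In high dimensions almost all directions may be uninformative, so SMI can be tiny for strongly dependent variables (Semenenko et al., 2025). Fayad and Ibrahim (2023) therefore optimize the distribution of the directions, which they generate with a network of fixed width. Tsur et al. (2023) optimize a single pair of projections. Both approaches rest on the hope that a small model can learn to find dependence that uniform slices miss.

We examine this hope for one-pass training, under the assumptions stated in the abstract. Below quadratic memory, uniform SMI determines the sample complexity of detection up to a polynomial, separately for each distribution (Theorems 1 and 2). This gives SMI an operational meaning. With slightly more than quadratic memory, optimal slicing can be almost exponentially better (Theorem 3).

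**Related work.** Hidden directions are known to be hard for statistical queries (Diakonikolas et al., 2017; Damian et al., 2024), for noisy equivariant gradient descent (Abbe and Boix-Adserà, 2022), and under lattice assumptions (Bruna et al., 2021).

Unconditional quadratic memory bounds began with Raz (2016). They were extended to discrete extractor problems (Raz, 2017; Garg et al., 2018) and to testing (Garg et al., 2020). For Gaussian data, Sharan et al. (2019) show that regression to accuracy $\delta$ with subquadratic memory needs $\Omega(d\log\log(1/\delta))$ samples. Dudeja and Hsu (2024) treat non-Gaussian component analysis and related problems, allowing several passes, when the signal vanishes polynomially in $d$. To our knowledge, superlinear memory bounds were not known for general rotation orbits, or for general single-index models with constant signal (Appendix B).

We take from Raz (2017) and Garg et al. (2018) the idea of discarding a computation path once it becomes too informative. Their memory bound is the product of two entropy deficiencies, one for the secret and one for a sample. In hidden-direction problems with a fixed link, spherical caps keep this product at $O(d)$. We get past this obstacle by tracking a smoothed norm of the posterior given two memory states.

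## 2 Background and Setting

Let $X,Y\in\mathbb R^d\setminus\{0\}$ have joint law $P$, and let $Q=P_X\otimes P_Y$. A *slice* is a point $\vartheta=(\theta,\phi)$ of $\mathbb S=\mathbb S^{d-1}\times\mathbb S^{d-1}$, and a *policy* is a probability measure on $\mathbb S$. With $\gamma$ the uniform policy,

$$\mathcal{SI}=\oint\mathcal I(\theta^\top X;\phi^\top Y)\,d\gamma,\qquad \mathcal{SI}^*=\sup_\sigma\oint\mathcal I(\theta^\top X;\phi^\top Y)\,d\sigma .$$

Following the default choice of Fayad and Ibrahim (2023), two independent draws from either marginal of $\sigma$ must form a mean acute angle of at least $\pi/4$.

Rotations cannot hide norms, so we append them to the slices:

$$\mathcal I_P(\vartheta)=\mathcal I\big(\theta^\top X,\|X\|\,;\,\phi^\top Y,\|Y\|\big),\qquad \overline{\mathcal{SI}}=\oint\mathcal I_P\,d\gamma .$$

We always have $\mathcal I_P(\vartheta)\ge \mathcal I(\theta^\top X;\phi^\top Y)$. For unit-norm features, $\overline{\mathcal{SI}}=\mathcal{SI}$.

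**Definition 1.** *The law $P$ is $b$-regular if both marginals are rotation invariant (for example, standard Gaussian or uniform on the sphere) and $dP/dQ\le e^b$.*

No smoothness or low-dimensional structure is assumed. For $g=(g_1,g_2)\in\mathbb G=O(d)^2$, let $P_g$ be the law of $(g_1X,g_2Y)$. All the $P_g$ have the same marginals and the same values of $\mathcal I(X;Y)$, $\overline{\mathcal{SI}}$ and $\mathcal{SI}^*$.

**Definition 2.** *An $S$-bit algorithm reads i.i.d. samples $Z_1,\dots,Z_n$ once. From a fixed state $V_0$ it computes $V_t=T_t(V_{t-1},Z_t)$, which takes at most $2^S$ values, and it outputs a function of $V_n$. All maps are measurable. They may depend on $P$ and on an independent random tape, but not on $g$.*

This includes online training of any slicer and critic whose weights, optimizer state and minibatch fit in $S$ bits. An algorithm *detects dependence* if it accepts with probability at least $2/3$ under every $P_g$ and at most $1/3$ under $Q$.

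## 3 Main Results

**Theorem 1 (Lower bound).** *Fix $\varepsilon\in(0,1)$, put $c=10^{-6}\varepsilon^2$, and let $d\ge d_0(\varepsilon)$. Suppose $P$ is $d^c$-regular and $\overline{\mathcal{SI}}\le\eta$, where $\exp(-d^{1-\varepsilon})\le\eta\le d^{-1/c}$. Let $g$ be Haar distributed. For every algorithm with $S\le d^{2-\varepsilon}$ bits and $n\le\eta^{-c}$ samples:*

1. *Its acceptance probability under $P_g$, averaged over $g$, differs from that under $Q$ by at most $\eta^c$.*
2. *If it reads samples from $P_g$ and outputs a policy $\hat\sigma$, then $\mathbb E\oint\mathcal I_{P_g}\,d\hat\sigma\le\eta^c$.*

**Theorem 2 (Upper bound).** *Let $d$ be large. Suppose $P$ is $d^{1/10}$-regular and $\overline{\mathcal{SI}}\ge\eta$, where $\exp(-d^{1/4})\le\eta\le1/d$. Then an $O(\log(1/\eta))$-bit algorithm detects dependence from at most $\eta^{-150}$ samples. It sees each sample only through its norms and one uniform slice drawn from the tape.*

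**Corollary 1.** *Fix $\varepsilon$ and $c$ as above. For a sequence of $d^c$-regular laws with $d\to\infty$, the following are equivalent:*

1. *Some algorithm with $d^{2-\varepsilon}$ bits detects dependence from $d^{O(1)}$ samples.*
2. *$\overline{\mathcal{SI}}\ge d^{-O(1)}$.*
3. *Uniform slicing, as in Theorem 2, detects dependence from $d^{O(1)}$ samples with $O(\log d)$ bits.*

**Theorem 3 (The threshold is quadratic).** *For large $d$, let $P$ have density $1+\sin(dx_1)\sin(dy_1)$ with respect to $\gamma$. Then $\mathcal{SI}\le e^{-d}$ and $\mathcal{SI}^*\ge1/100$. Moreover:*

1. *An algorithm with $O(d^2\log^2d)$ bits and $O(d\log d)$ samples detects dependence. Under every $P_g$, with probability at least $0.99$, it outputs a feasible policy of value at least $1/100$.*
2. *For $d\ge d_0(\varepsilon)$, no algorithm with $d^{2-\varepsilon}$ bits and at most $\exp(cd^{1-\varepsilon})$ samples does either.*

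**Remark 1.** The sample exponents in Theorems 1 and 2 do not match, so polynomial gains from learning the slices remain possible. We make no claim about multiple passes or about marginals that reveal the rotation.

## A Proofs & Mathematical Details

Write a sample as $Z=(A,U)$, where $A=(\|X\|,\|Y\|)$ and $U\in\mathbb S$ is the pair of directions. Then $Q=Q_A\otimes\gamma$. Put $p=dP/dQ$ and $r=p-1$. For a function $H$, write $gH=H\circ g^{-1}$, so that $gp=dP_g/dQ$.

We use standard facts about spherical harmonics (Dai and Xu, 2013). Let $\mathcal H_k$ be the harmonics of degree $k$. Their dimension $N_k$ is nondecreasing, and $\binom dk\le N_k\le d^k$. The space $L^2(\gamma)$ is the orthogonal sum of the absolutely irreducible representations $\mathcal H_{kl}=\mathcal H_k\otimes\mathcal H_l$, of dimension $N_{kl}=N_kN_l$. Throughout, $D=k+l$. Counting monomials gives

$$N_{kl}\le(3ed/D)^D\quad(1\le D\le d),\qquad N_{kl}\ge(d/M)^{M/2}\quad(D>M,\ 2\le M\le d).\tag{1}$$

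Let $G_k$ be the Gegenbauer polynomial with $G_k(1)=1$, and put $G^\vartheta_{kl}(u)=G_k(\theta^\top u_1)G_l(\phi^\top u_2)$. Then $|G^\vartheta_{kl}|\le1$, $\|G_{kl}^\vartheta\|_2^2=1/N_{kl}$, and $N_{kl}G^\vartheta_{kl}$ is the reproducing kernel of $\mathcal H_{kl}$ at $\vartheta$.

Let $r_{kl}(a)$ be the $\mathcal H_{kl}$-component of $r(a,\cdot)$. Let $r^\vartheta(a)$ be the conditional expectation of $r(a,\cdot)$ given the two projections. Expanding it in the $G^\vartheta_{kl}$ gives

$$|r_{kl}(a,\vartheta)|\le N_{kl}\|r^\vartheta(a)\|_1,\qquad\|r^\vartheta(a)\|_2^2=\sum_{k,l}\frac{r_{kl}(a,\vartheta)^2}{N_{kl}}.\tag{2}$$

The sliced law has density $1+r^\vartheta$. For $b$-regular $P$, we therefore have

$$\tfrac12\|r^\vartheta\|_{L^1(Q)}^2\le\mathcal I_P(\vartheta)\le\min\Big\{(1+b)\|r^\vartheta\|_{L^1(Q)},\ \|r^\vartheta\|_{L^2(Q)}^2\Big\}.\tag{3}$$

These follow from Pinsker's inequality, from $x\log x\le(1+b)|x-1|$ on $[0,e^b]$, and from $KL\le\chi^2$. Finally, set $\Delta(a)=\oint\|r^\vartheta(a)\|_1\,d\gamma(\vartheta)$.

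### A.1 Proof of Theorem 1

*Proof.* Let $\Xi=(\Xi_1,\Xi_2)$ be independent $d\times d$ standard Gaussian matrices. We realize $g$ through the polar decompositions $\Xi_i=g_iM_i$. For a function $f$ on $\mathbb G$, let $f_{[D]}$ be the degree-$D$ Hermite component of $f(g(\Xi))$. The first lemma adapts the Gaussian coupling method of Ellis et al. (2024).

**Lemma 1.** *Let $H,H'\in\mathcal H_{kl}$ be unit vectors, with $D\ge1$, and let $j\ge2$.*

*(a) As a function of $g$, $\langle H',gH\rangle$ has $L^2$ norm $N_{kl}^{-1/2}$ and $L^j$ norm at most $(3jD/d)^{D/2}$.*

*(b) For $f\in L^2(\mathbb G)$, $\|\mathbb E[f(g)\,gH]\|_2\le(3D/d)^{D/2}\|f_{[D]}\|_2$.*

*(c) If $D\le d$, $0\le\nu\le e^h$ and $\oint\nu\,d\gamma\le1$, then $\|\nu_{kl}\|_2\le(9ej)^{D/2}e^{h/j}$.*

*Proof.* The $L^2$ identity is Schur orthogonality. For the rest, identify $\mathcal H_k$ with the traceless symmetric $k$-tensors. The matrix $M_1$ is independent of $g_1$, and its law is invariant under conjugation. By Schur's lemma, the compression of $\mathbb EM_1^{\otimes k}$ to $\mathcal H_k$ is a scalar $c_k$.

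Test this on the traceless tensor $\zeta^{\otimes k}$, where $\zeta=(e_1+ie_2)/\sqrt2$. Jensen's inequality gives $c_k=\mathbb E(\zeta^*M_1\zeta)^k\ge c_1^k$. Since $\mathbb E\operatorname{tr}M_1^2=d^2$ and $\mathbb E\operatorname{tr}M_1^4=d^2(2d+1)$, Hölder's inequality gives $c_1\ge\sqrt{d/3}$. Define

$$\Phi=(c_kc_l)^{-1}\big\langle H',(\Xi_1^{\otimes k}\otimes\Xi_2^{\otimes l})H\big\rangle,\qquad\text{so that}\quad \mathbb E[\Phi\mid g]=\langle H',gH\rangle.$$

By tracelessness, $\Phi$ is a homogeneous harmonic polynomial in $\Xi$, so it has pure Hermite degree $D$. Wick's formula gives $\mathbb E\Phi^2=k!\,l!/(c_kc_l)^2\le(3D/d)^D$.

Part (a) now follows from Gaussian hypercontractivity, $\|\Phi\|_j\le(j-1)^{D/2}\|\Phi\|_2$ (Janson, 1997). Part (b) follows from $\mathbb E[f\Phi]=\mathbb E[f_{[D]}\Phi]$.

For (c), take $H'=\sqrt{N_{kl}}\,G^\vartheta_{kl}$ in (a). With (1), this gives $\|H\|_j\le(9ej)^{D/2}$. Apply Hölder's inequality and $\|\nu\|_{j/(j-1)}\le e^{h/j}$. $\square$

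We use the parameters

$$\alpha=\frac\varepsilon{10},\quad\beta=40c=\frac{\alpha^2}{250},\quad B=d^\beta,\quad L=\lfloor d^{1-4\alpha}\rfloor,\quad\rho=d^{-\alpha},\quad\lambda=\frac{2B}L,\quad\tau=\eta^{10c}.$$

All estimates below hold for $d\ge d_0(\varepsilon)$. The hypotheses give

$$B=o(L),\qquad\lambda S=o(L),\qquad\tau\ge\max\{e^{-L/4},\eta^{1/4}\},\qquad n^3\tau\le\eta^{7c}\le d^{-7}.\tag{4}$$

By (1), $N_{kl}\ge d^{2\alpha L}$ whenever $D>L$.

**Step 1: Small SMI forces small low-degree components.** By (3), $\int\Delta\,dQ_A\le\sqrt{2\eta}$. Every $H\in\mathcal H_{kl}$ satisfies $\|H\|_\infty\le\sqrt{N_{kl}}\|H\|_2$, and hence $\|H\|_2\le\sqrt{N_{kl}}\|H\|_1$. Thus (2) gives

$$\|r_{kl}(a)\|_2\le d^{3D/2}\Delta(a).$$

Replace $p(a,\cdot)$ by $p(a,\cdot)/(1+r_{00}(a))$ if $\Delta(a)\le\eta^{1/4}$, and by $1$ otherwise. This changes $p$ in $L^1(Q)$ by at most

$$\int\Delta\,dQ_A+2Q_A(\Delta>\eta^{1/4})\le5\tau .$$

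It therefore changes the law of $(g,Z_1,\dots,Z_n)$ by at most $3n\tau$ in total variation. From now on, $p$, $r$ and $P_g$ refer to the modified law. It satisfies $r_{00}=0$, $p\le e^B$ and $\|r(a)\|_2^2\le e^B$.

Put $\kappa_{kl}=\sup_a\|r_{kl}(a)\|_2$. For $1\le D\le L$, Lemma 1(c) with $j=B$ gives

$$\kappa_{kl}\le\min\big\{e(9eB)^{D/2},\ 2d^{3D/2}\eta^{1/4}\big\}\le d^{3\beta D}\tau .$$

The last inequality takes the geometric mean with weight $\beta$ on the second term. Consequently,

$$\sum_{1\le k+l\le L}d^{-4\beta D}\kappa_{kl}\le\tau.\tag{5}$$

Let $\Xi,\Xi'$ be Gaussian with entrywise correlation $\rho$, and let $g,g'$ be their polar factors. We write $\mathbb E_\rho$ and $\Pr_\rho$ for this coupling. Define

$$\xi(g,g')=\langle gr,g'r\rangle_{L^2(Q)},\qquad \mathcal N(f)^2=\mathbb E_\rho[f(g)f(g')]=\sum_D\rho^D\|f_{[D]}\|_2^2 .$$

The series shows that $\mathcal N$ is a Hilbert norm with $\mathcal N(f)\ge|\mathbb Ef|$. The expectation shows that it is monotone on nonnegative functions.

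**Lemma 2.** *Both $\Pr_\rho[\xi>2\tau]$ and $\gamma\{\vartheta:\|r^\vartheta\|_{L^2(Q)}^2>2\tau\}$ are at most $e^{-6L}$.*

*Proof.* Consider a kernel $K=\langle\Lambda(\Xi),\Lambda(\Xi')\rangle$, where $\Lambda$ takes values in the unit ball of a Hilbert space. Suppose that its $L^2$ norm for *independent* arguments is at most $d^{-\alpha L}$. We claim that

$$\mathbb E_\rho K\le2d^{-\alpha^2L/4}.\tag{6}$$

Expand $\Lambda=\sum_I\Lambda_Ih_I$ in orthonormal Hermite polynomials. Then $\mathbb E_\rho K=\sum_I\rho^{|I|}\|\Lambda_I\|^2$, and $\|\Lambda_I\|^2$ is the coefficient of $h_I\otimes h_I$ in $K$. There are at most $(2d)^{2m}$ indices with $|I|\le m$. The Bessel and Cauchy–Schwarz inequalities give

$$\mathbb E_\rho K\le\rho^m+(2d)^md^{-\alpha L}.$$

Taking $m=\lceil\alpha L/4\rceil$ proves (6).

Let $\xi_{kl}=\langle gr_{kl},g'r_{kl}\rangle_{L^2(Q)}$. For $1\le D\le L$, choose an even $j$ with $L\le jD\le3L$. If $\kappa_{kl}>0$, taking tensor powers shows that $K=(\xi_{kl}/\kappa_{kl}^2)^j$ has the form above. By Lemma 1(a) and Minkowski's inequality, its independent $L^2$ norm is at most $(6jD/d)^{jD/2}\le d^{-\alpha L}$. So (6) and Markov's inequality give

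$$\Pr\nolimits_\rho\big[|\xi_{kl}|>\kappa_{kl}^2d^{-8\beta D}\big]\le2d^{-\alpha^2L/4+24\beta L}\le2d^{-\alpha^2L/8}.$$

By (5), these thresholds sum to at most $\tau$.

The remainder $\xi_>=\sum_{D>L}\xi_{kl}$ is bounded by $e^B$. By Lemma 1(a), its independent $L^2$ norm is at most $e^Bd^{-\alpha L}$. Applying (6) to $(e^{-B}\xi_>)^2$ gives

$$\Pr\nolimits_\rho[|\xi_>|>\tau]\le2e^{2B}\tau^{-2}d^{-\alpha^2L/4}.$$

A union bound proves the first assertion.

For the second, (2) writes $\|r^\vartheta\|^2_{L^2(Q)}$ as the sum of the functions $\chi_{kl}(\vartheta)=N_{kl}^{-1}\int r_{kl}(a,\vartheta)^2dQ_A$. With the same $j$, Lemma 1(a) gives $\|\chi_{kl}\|_j\le\kappa_{kl}^2d^{-2\alpha D}$. Hence $\chi_{kl}$ exceeds the same threshold with probability at most $d^{-\alpha L}$. The sum over $D>L$ has mean at most $e^Bd^{-2\alpha L}$. Markov's inequality and a union bound finish the proof. $\square$

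**Lemma 3.** *For every bounded $f\ge0$ on $\mathbb G$,*

$$\big\|\mathbb E[f(g)\,gp]\big\|_{L^{1/\lambda}(Q)}\le\mathbb Ef+3\tau\,\mathcal N(f)+2e^{-5L}\|f\|_\infty .$$

*Proof.* Put $F=\mathbb E[f(g)\,gr]$ and $y=\tau\mathcal N(f)+e^{-5L}\|f\|_\infty$. Fix $a$, and suppose that $\{u:F(a,u)>y\}$ has $\gamma$-measure greater than $e^{-L}$. Let $\nu\le e^L$ be the uniform density on this set.

For $1\le D\le L$, apply Lemma 1(b), and Lemma 1(c) with $j=2L/D$:

$$|\langle F_{kl}(a),\nu\rangle|\le\kappa_{kl}\,\mathcal N(f)\Big(\frac{3D}{d\rho}\Big)^{D/2}\Big(\frac{18e^2L}D\Big)^{D/2}\le d^{-\alpha D}\kappa_{kl}\,\mathcal N(f).$$

By (5), these terms sum to at most $\tau\mathcal N(f)$. By the identity in Lemma 1(a), the degrees above $L$ contribute at most

$$d^{-\alpha L}\|f\|_\infty\|r(a)\|_2\|\nu\|_2\le e^{-5L}\|f\|_\infty .$$

Thus $\langle F(a),\nu\rangle\le y$, a contradiction. Hence $Q(F>y)\le e^{-L}$.

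Since $0\le\mathbb Ef+F\le e^B\,\mathbb Ef$ and $B/\lambda=L/2$, we obtain

$$\int(\mathbb Ef+F)^{1/\lambda}dQ\le(\mathbb Ef+y)^{1/\lambda}(1+e^{-L/2}).$$

The norm is therefore at most $(\mathbb Ef+y)(1+\tau)\le\mathbb Ef+\tau\mathcal N(f)+2y$. $\square$

We now turn to the algorithm. Fix its random tape, over which we average at the end. Let $P_g^{s,t}(w\mid v)$ and $Q^{s,t}(w\mid v)$ be the probabilities of moving from state $v$ at time $s$ to state $w$ at time $t$. Define

$$\ell_{s,t}=\frac{P_g^{s,t}(V_t\mid V_s)}{Q^{s,t}(V_t\mid V_s)},\qquad\mathcal A_t=\big\{\ell_{s,i}\le e^L\text{ for all }0\le s<i\le t\big\}.$$

States and transitions of $Q$-probability zero almost surely do not occur, and are omitted. Below, $\Pr$ denotes the law with Haar $g$ and samples from $P_g$.

**Step 2: The smoothed posterior given two states stays bounded.** Fix a marked time $s$, and put $W_t=(V_{\min(s,t)},V_t)$. This is a function of $W_{t-1}$ and $Z_t$. Define

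$$m_{t,x}=Q(W_t=x),\qquad f_{t,x}(g)=P_g(\mathcal A_{t-1},W_t=x),\qquad\bar f_{t,x}(g)=P_g(\mathcal A_t,W_t=x),$$

where $\mathcal A_{-1}$ is the sure event. The likelihood ratio of $W_t$ is a product of at most two ratios $\ell$, each determined by $g$ and $W_t$. One further sample multiplies probabilities by at most $e^B$. Hence

$$\bar f_{t,x}\le e^{2L}m_{t,x},\qquad\bar f_{t,x}\le f_{t,x}\le e^{3L}m_{t,x}.\tag{7}$$

Let $\Psi_t=\sum_x\mathcal N(f_{t,x})^2/m_{t,x}$, so that $\Psi_0=1$. The map $(f,m)\mapsto\mathcal N(f)^2/m$ is convex and homogeneous. Passing from $(W_t,Z_{t+1})$ to $W_{t+1}$ can therefore only decrease the corresponding sum:

$$\begin{aligned}\Psi_{t+1}&\le\sum_x\frac1{m_{t,x}}\int\mathbb E_\rho\big[\bar f_{t,x}(g)\bar f_{t,x}(g')\,gp(z)\,g'p(z)\big]\,dQ(z)\\&=\sum_x\frac1{m_{t,x}}\mathbb E_\rho\big[\bar f_{t,x}(g)\bar f_{t,x}(g')(1+\xi)\big]\\&\le(1+2\tau)\Psi_t+e^{B+4L}\Pr\nolimits_\rho[\xi>2\tau].\end{aligned}$$

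The last line uses (7) and the monotonicity of $\mathcal N$. By Lemma 2, its second term is at most $\tau$. Thus, for every marked time and every $t\le n$,

$$\Psi_t\le(1+3\tau)^t\le1+4n\tau\le2.\tag{8}$$

**Step 3: Large likelihood ratios are rare.** Fix $s<t$. Let $\mathcal E=\mathcal A_{t-1}\cap\{\ell_{s,t}>e^L\}$ and $\delta=\Pr(\mathcal E)$. We show that $\delta\le n\tau$.

For $s\le i\le t$, let $\mathcal F_i=\sigma(g,Z_1,\dots,Z_i)$, and define

$$a_i(w)=\Pr(\mathcal E,V_t=w\mid\mathcal F_i),\qquad R_i(w)=Q^{i,t}(w\mid V_i)^{1-\lambda},\qquad J_i=\sum_w\mathbb E\Big[a_i(w)\log\frac{a_i(w)}{R_i(w)}\Big].$$

Terms with $a_i(w)=0$ count as zero. All $J_i$ are finite, and $J_t=0$.

On $\mathcal E$ we have $\ell_{s,t}>e^L$. The memory bound gives $\sum_wP_g^{s,t}(w\mid V_s)^{1-\lambda}\le e^{\lambda S}$. By the log-sum inequality,

$$\begin{aligned}J_s&\ge(1-\lambda)L\delta+\sum_w\mathbb E\Big[a_s(w)\log\frac{a_s(w)}{P_g^{s,t}(w\mid V_s)^{1-\lambda}}\Big]\\&\ge\delta\big[(1-\lambda)L-\lambda S+\log\delta\big].\end{aligned}\tag{9}$$

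Next we bound each decrement. Since $a_i(w)$ is a martingale, the conditional log-sum inequality and $\log x\le x-1$ give

$$J_{i-1}-J_i\le\sum_w\mathbb E\Big[a_{i-1}(w)\Big(\frac{\mathbb E[R_i(w)\mid\mathcal F_{i-1}]}{R_{i-1}(w)}-1\Big)\Big].$$

When $V_{i-1}=v$, the ratio equals $\int k_{v,w}\,gp\,dQ$, where

$$k_{v,w}(z)=\Big(\frac{Q^{i,t}(w\mid T_i(v,z))}{Q^{i-1,t}(w\mid v)}\Big)^{1-\lambda}.$$

This function has norm $1$ in $L^{1/(1-\lambda)}(Q)$. Put $\mu_{v,w}(g)=P_g(\mathcal E,V_{i-1}=v,V_t=w)$. Hölder's inequality and Lemma 3 yield

$$\begin{aligned}J_{i-1}-J_i&\le\sum_{v,w}\Big(\big\|\mathbb E[\mu_{v,w}(g)\,gp]\big\|_{1/\lambda}-\mathbb E\mu_{v,w}\Big)\\&\le3\tau\sum_{v,w}\mathcal N(\mu_{v,w})+2e^{-5L}\sum_{v,w}\|\mu_{v,w}\|_\infty .\end{aligned}$$

Apply Step 2 with marked time $i-1$, for which $\mu_{v,w}\le f_{t,(v,w)}$. By (8) and Cauchy–Schwarz, the first sum is at most $\sqrt2$. By (7), the second is at most $e^{3L}$. So $J_{i-1}-J_i\le7\tau$, and $J_s\le7n\tau$.

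If $\delta>n\tau$, then (4) and (9) give $J_s\ge\delta L/2>7n\tau$, a contradiction. Summing over all pairs $s<t$,

$$\Pr(\mathcal A_n^c)\le n^3\tau.\tag{10}$$

**Step 4: Conclusion.** Take marked time $0$, and write $m_v=Q(V_n=v)$ and $\pi_v=\Pr(\mathcal A_n,V_n=v)$. Then $\sum_v\pi_v^2/m_v\le\Psi_n$. By (8) and (10),

$$\sum_v|\pi_v-m_v|\le\big(\Psi_n-2\Pr(\mathcal A_n)+1\big)^{1/2}\le\sqrt{6n^3\tau}.$$

For the original law, the acceptance probabilities therefore differ by at most $\sqrt{6n^3\tau}+n^3\tau+3n\tau\le\eta^c$. This proves part 1.

For part 2, use the tape to draw a slice $\hat\vartheta$ from $\hat\sigma$. Restricted to $\mathcal A_n$, the law of $(g,V_n)$ is at most $e^L$ times the product of Haar measure and $m$. The restricted law of $g^{-1}\hat\vartheta$ is therefore at most $e^L\gamma$.

By Lemma 2, (10) and Step 1, under the original law $g^{-1}\hat\vartheta$ avoids the exceptional set of slices with probability at least $1-5n^3\tau$. Outside that set, the original $r^\vartheta$ has $L^1(Q)$ norm at most $\sqrt{2\tau}+5\tau$. This norm is always at most $2$. For the original law we have $\mathcal I_{P_g}(\vartheta)=\mathcal I_P(g^{-1}\vartheta)$, so (3) gives

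$$\mathbb E\,\mathcal I_{P_g}(\hat\vartheta)\le(1+d^c)\big(7\sqrt\tau+10n^3\tau\big)\le17(1+d^c)\eta^{5c}\le\eta^c.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

*Proof.* Put $b=d^{1/10}$. By (2) and (3),

$$\eta^2\le\frac\eta{1+b}\le\int\Delta\,dQ_A\le\int\Big(\sum_{k,l}\frac{\|r_{kl}(a)\|_2^2}{N_{kl}}\Big)^{1/2}dQ_A .$$

**Step 1: Some low-degree component is large.** By (1), the degrees $D>\sqrt d$ contribute at most $e^bd^{-\sqrt d/8}\le\eta^3$.

For $1\le D\le\sqrt d$ we have $N_{kl}\ge d^{D/2}$. Let $\bar m(a)=\max\{1,\oint p(a,\cdot)\,d\gamma\}$, whose integral is at most $2$. Lemma 1(c), applied to $p(a,\cdot)/\bar m(a)$ with $j=b$, gives

$$\|r_{kl}(a)\|_2/\sqrt{N_{kl}}\le\bar m(a)\,d^{-D/6}.$$

Let $K=\lceil21\log(1/\eta)/\log d\rceil$. The degrees $K<D\le\sqrt d$ then contribute at most $d^{-K/7}\le\eta^3$.

At most $(K+1)^2\le1/\eta$ pairs $(k,l)$ remain. One of them, with $N=N_{kl}\le d^K\le\eta^{-22}$, satisfies $\int\|r_{kl}(a)\|_2\,dQ_A\ge\eta^3\sqrt N/2$. Some element $H$ of an orthonormal basis of $\mathcal H_{kl}$ therefore has

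$$\int|\langle r(a),H\rangle|\,dQ_A\ge\frac{\eta^3}{2\sqrt N}.$$

Let $s(a)$ be the sign of $\langle r(a),H\rangle$, and put $\bar r=\int s(a)\,r_{kl}(a)\,dQ_A$. Then $\|\bar r\|_2\ge\eta^3/(2\sqrt N)$.

**Step 2: The test.** Draw a uniform slice $\vartheta$, and let $C(Z)=s(A)G^\vartheta_{kl}(U)$. For each of two consecutive samples, draw an independent sign with mean $(C(Z)-\mathbb E_QC)/2$. Multiply the two signs.

Under $Q$ the product has mean zero. Under $P_g$, the reproducing property shows that its mean is

$$\oint\Big(\frac{\bar r(g^{-1}\vartheta)}{2N}\Big)^2d\gamma(\vartheta)\ge\frac{\eta^6}{16N^3}\ge\eta^{73}.$$

By Hoeffding's inequality, $O(\eta^{-146})$ independent repetitions distinguish the two cases. Only one sign and a counter are stored. $\blacksquare$

#### A.2.1 Proof of Corollary 1

*Proof.* Suppose (1) holds with $d^a$ samples, where $a\ge1$. Theorem 1 with $\eta=d^{-a/c}$ forces $\overline{\mathcal{SI}}>d^{-a/c}$ for all large $d$, which is (2). Theorem 2 shows that (2) implies (3), and (3) trivially implies (1). $\blacksquare$

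### A.3 Proof of Theorem 3

*Proof.* The periodic construction is modeled on Bruna et al. (2021). Let $f(x)=\sin(dx_1)$. Since $f$ is odd, both marginals are uniform and $P$ is $(\log2)$-regular. By (2) and (3),

$$\mathcal{SI}\le\Big(\sum_k\frac{\|f_k\|_2^2}{N_k}\Big)^2,\qquad \frac{\|f_k\|_2^2}{N_k}=\big(\mathbb E[f(x)G_k(x_1)]\big)^2 .$$

Gegenbauer's formula (Watson, 1944) states that

$$\mathbb E\big[e^{i\omega x_1}G_k(x_1)\big]=i^k\,\Gamma(d/2)\,(2/\omega)^{d/2-1}J_{k+d/2-1}(\omega),$$

and the Bessel function has modulus at most $1$. For $\omega\ge d$, Stirling's formula bounds this expression by $de^{-d/2}$.

The terms with $k\le d$ therefore sum to at most $(d+1)d^2e^{-d}$. The others sum to at most $1/N_{\lfloor d/2\rfloor}\le(d+1)2^{-d}$. Hence $\mathcal{SI}\le e^{-d}$. Part 2 follows from Theorem 1 with $\eta=\exp(-d^{1-\varepsilon})$.

For part 1, let $C_\vartheta(x,y)=\sin(d\theta^\top x)\sin(d\phi^\top y)$. Its $Q$-mean is zero for every $\vartheta$. At $\vartheta=g(e_1,e_1)$ its $P_g$-mean is $(\mathbb Ef^2)^2=\frac14+o(1)$, by the formula above with $k=0$ and $\omega=2d$. It is also $d$-Lipschitz in each of $\theta,\phi,x,y$.

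Take a $d^{-2}$-net of $\mathbb S$ with $e^{O(d\log d)}$ points. Store $O(d\log d)$ samples rounded to the net, and maximize the empirical mean of $C_\vartheta$ over the net. This uses $O(d^2\log^2d)$ bits.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ all these empirical means are within $0.01$ of the true means. Comparing the maximum with $1/10$ then detects dependence. Under $P_g$ the maximizer has true mean at least $1/5$, so its information is at least $1/50$ by (3).

Give this slice mass $1/2$, and give mass $1/2$ to a slice orthogonal to it in both coordinates. This policy has mean angle $\pi/4$ and value at least $1/100$. In particular, $\mathcal{SI}^*\ge1/100$. $\blacksquare$

## B On Generalized Hidden-Direction Problems

The proof of Theorem 1(1) never uses that $Q$ is the product of the marginals of $P$. It applies to any side variable $A$ in a standard Borel space, any $Q=Q_A\otimes\gamma$, and any $P\le e^{d^c}Q$. In that setting, $\overline{\mathcal{SI}}$ is replaced by the mean KL divergence between the two laws of $(A,\theta^\top U_1,\phi^\top U_2)$. This covers Gaussian single-index models and, with constant $Y$, non-Gaussian component analysis.

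**Corollary 2.** *Fix $\varepsilon$ and $c$ as in Theorem 1, and an integer $K\ge3/c$. Under $Q$, let $X$ be standard Gaussian in $\mathbb R^d$ and independent of a real label $Y$. Let $\psi\ge-1$ be a fixed bounded function with $\mathbb E_Q[\psi(X_1,Y)X_1^i\mid Y]=0$ for $0\le i<K$. For large $d$, an algorithm with $d^{2-\varepsilon}$ bits needs more than $d^{cK/3}$ samples to distinguish, with constant advantage, $Q$ from the law with density $1+\psi(w^\top x,y)$, where $w$ is an unknown uniform unit vector.*

*Proof.* Take $A=(\|X\|,Y)$, $U_1=X/\|X\|$, and an independent uniform $U_2$. Conditioning on $(A,\theta^\top X)$ amounts to averaging over a Haar orthogonal matrix $R$ that fixes $\theta$. The Hermite expansion of $\psi$ starts at degree $K$, so the sliced $\chi^2$ divergence is

$$\mathbb E_R\,\mathbb E_Q\big[\psi(w^\top X,Y)\,\psi(w^\top RX,Y)\big]\le\|\psi\|_2^2\;\mathbb E_R|w^\top Rw|^K.$$

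Here $|w^\top Rw|\le(\theta^\top w)^2+|\omega|$, where $\omega$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Averaging over $\theta$ bounds the mean sliced divergence by $O_{K,\psi}(d^{-K/2})$. Apply the general form of Theorem 1(1) with $\eta=d^{-K/3}$. $\blacksquare$
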